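\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{aPone}{Assumption $\mathcal P$.1}
\newtheorem*{aPtwo}{Assumption $\mathcal P$.2}
\newtheorem*{aW}{Assumption $\mathcal W$}
\newtheorem*{aK}{Assumption $\mathcal K$}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\N}{\mathsf N}
\newcommand{\KS}{\mathrm{KS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}

\title{Simultaneous Gaussian Approximation for the\\ Fourier Coefficients of Spatial Data}
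\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Fourier coefficients of a stationary, possibly nonlinear, random field observed on a box $T\subset\Z^\nu$. Ng and Yau showed that any fixed number $q$ of them are asymptotically normal, uniformly over frequencies chosen in advance. Under a weaker hypothesis, which involves only two moments, we prove a Gaussian approximation that holds at all frequencies simultaneously. It follows that their theorem holds within a single sample, with the probability replaced by an average over a window $W$ of frequency shifts, if and only if $|W|/\log|T|\to\infty$. More precisely, the largest Kolmogorov error equals $\Upsilon(q\log|T|/|W|)+o_p(1)$ for an explicit universal function $\Upsilon$. We obtain an analogous formula for the maximal error of kernel spectral density estimators, and with it the necessary and sufficient bandwidth condition for their uniform consistency.
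\end{abstract}

\section{Introduction}

Many frequency domain methods for lattice data treat the Fourier coefficients of the sample as independent Gaussian variables. Examples are periodogram smoothing, local resampling and the search for spectral peaks. The usual justification is a central limit theorem for finitely many coefficients. For nonlinear time series such a theorem is due to Shao and Wu \cite{SW}. Ng and Yau \cite[Theorem 4.1]{NY} extended it to fields on $\Z^2$ that satisfy the stability condition of \cite{Wu,EVW}: unit linear combinations of $q$ standardized coefficients are asymptotically standard normal, uniformly in the frequencies and the weights. The theorem of \cite{KVW} on weighted sums gives this conclusion under Hannan's condition. General index sets are treated in \cite{DPW}, and at almost every fixed frequency much weaker assumptions suffice \cite{PZ,Bj}.

In these results the frequencies are fixed before the data are seen. The same holds for the results on the empirical distribution of the coefficients in \cite{FL}, \cite{KP} and \cite[Corollary 4.2]{NY}: when several neighbourhoods of frequencies are considered, the supremum over them stands outside the probability. A procedure that visits every frequency needs the supremum inside.

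Results of that kind are available for particular statistics. The largest periodogram ordinate is studied in \cite{DM,LL}, and maxima of general linear statistics, under higher moments, in \cite{CCK,JPW}. For spectral density estimators of time series, Liu and Wu \cite{LW} prove $\sup_\lambda\E|\widehat f(\lambda)-f(\lambda)|\to0$ under two moments. Their results on the maximal deviation, and those of \cite{WZ}, require at least four moments, a rate of decay of the dependence and polynomial bandwidths. For lattice data, uniform consistency is proved in \cite{VS} and \cite[Theorem 5.1]{NY}. The latter theorem requires smoothing over many more than $|T|^{1/2}$ frequencies.

We work in any dimension, under a condition weaker than that of \cite[Theorem 4.1]{NY}, and prove three results.
\begin{enumerate}
\item Theorem \ref{thm:main} replaces the Fourier coefficients by Gaussian ones in a maximum, over arbitrarily many $q$-tuples of frequency windows, of arbitrary Lipschitz statistics. The theorem of Ng and Yau is the case of one tuple and windows of one point.
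\item Theorem \ref{thm:ks} is a single-sample form of their theorem, with all suprema inside the probability. It gives the exact limit of the error for every $q$ and every ratio of the window size to $\log|T|$.
\item Theorem \ref{thm:kernel} gives the maximal error of the kernel spectral density estimator. For every nondegenerate field in the class, uniform consistency holds exactly when the number of smoothed frequencies is of larger order than $\log|T|$.
\end{enumerate}
At the logarithmic scale the last two results are laws of Erd\H os--R\'enyi type \cite{ER}. Proposition \ref{prop:hannan} shows that both fail under Hannan's condition, so they do not follow from the finite-dimensional theory.

The main new step is the maximal inequality \eqref{eq:max}, which needs no moment beyond the second. Its proof combines Gallagher's argument for the large sieve \cite{Ga} with Finner's inequality \cite{Fi}, used for concentration as in \cite{GLSS}, and a compensated exponential bound of the kind used for self-normalized sums \cite{dlP}. The Gaussian comparison uses a smooth maximum and interpolation as in \cite{Ch,CCK}, and Hermite expansions in the spirit of \cite{Bo}.

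Section \ref{sec:setting} fixes the notation and Section \ref{sec:ass} lists the assumptions. The results on Fourier coefficients are stated in Section \ref{sec:fourier} and those on spectral density estimators in Section \ref{sec:kernel}. Section \ref{sec:proofs} contains the proofs.

\section{Setting and Preliminaries}\label{sec:setting}

Fix $\nu\ge1$. A real stationary field $\{V(t):t\in\Z^\nu\}$ with mean $\mu$ and autocovariance $\gamma$ is observed on $T=\prod_{i=1}^\nu\{1,\dots,d_i\}$. Put $d=(d_1,\dots,d_\nu)$ and $n=|T|$. Limits are taken along an arbitrary sequence of boxes with $\min_id_i\to\infty$, with no relation imposed between the sides. Quotients and integer parts of vectors are taken coordinatewise. We write $|x|$ for the Euclidean norm, $\|X\|_2=(\E X^2)^{1/2}$, $\Phi$ for the standard normal distribution function, and $\N$ for a standard normal vector of the appropriate dimension. The spectral density is
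\[
f(\lambda)=(2\pi)^{-\nu}g(\lambda),\qquad g(\lambda)=\sum_{t\in\Z^\nu}\gamma(t)e^{-\ii\lambda't}.
\]

\subsection{Fourier Coefficients and Frequency Windows}

Frequencies are indexed by the group $G=\prod_i\Z/d_i\Z$. For $y\in\R^T$ let
\[
\widehat y(j)=n^{-1/2}\sum_{t\in T}y(t)e^{-\ii\lambda_j't},\qquad \lambda_j=2\pi j/d.
\]
Let $Z$ be this transform of $V-\mu$. The centering affects only $j=0$.

Let $\zeta=\widehat\xi$, where $\xi$ is standard Gaussian white noise on $T$. Then $\zeta(-j)=\overline{\zeta(j)}$, and the variables belonging to different pairs $\{j,-j\}$ are independent. If $2j\ne0$, the real and imaginary parts of $\sqrt2\,\zeta(j)$ are independent standard normal variables. The Gaussian counterpart of $Z$ is
\[
\Gamma(j)=\sqrt{g(\lambda_j)}\,\zeta(j).
\]

A \emph{window} is a box $W=\prod_i\{0,\dots,w_i-1\}$ with $1\le w_i\le d_i$. Put $D=|W|$. For $a=(a_1,\dots,a_q)\in G^q$ and $z\in\mathbb C^G$ define the seminorm
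\[
|z|_a=\Big(\frac1D\sum_{l=1}^q\sum_{s\in W}|z(a_l+s)|^2\Big)^{1/2}.
\]
A \emph{scan statistic} over a nonempty set $\mathcal A\subset G^q$ is a real function of the form
\[
S(z)=\max_{a\in\mathcal A}\phi_a(z),\qquad\text{where } |\phi_a(z)-\phi_a(\tilde z)|\le|z-\tilde z|_a\ \text{ for all }z,\tilde z\in\mathbb C^G.
\]

\subsection{Kernel Spectral Density Estimators}

For $j\in\Z^\nu$ let $I(j)=|Z(j)|^2$ if $j\ne0$ in $G$, and $I(j)=0$ otherwise. Given a kernel $K$ and a bandwidth $h=(h_1,\dots,h_\nu)$, the estimator considered in \cite{NY} is
\[
\widehat f_T(\lambda)=\frac{\sum_{j\in\Z^\nu}K((\lambda-\lambda_j)/h)\,I(j)}{(2\pi)^\nu\sum_{j\in\Z^\nu}K(\lambda_j/h)}.
\]
Put $m_i=h_id_i/(2\pi)$. Then $M=\prod_im_i=(2\pi)^{-\nu}|T|h_1\cdots h_\nu$ measures the number of frequencies being averaged.

\section{Assumptions}\label{sec:ass}

\subsection{Assumptions on the random field}

Let $\{\varepsilon_t:t\in\Z^\nu\}$ be i.i.d.\ innovations with values in a measurable space. For a centered square integrable function $X$ of the innovations, define
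\[
\Theta(X)=\inf\sum_k\sqrt{r_k}\,\|X_k\|_2 .
\]
The infimum is over all expansions $X=\sum_kX_k$ in $\mathbb L^2$ in which $X_k$ is centered and depends on at most $r_k\ge1$ innovations.

\begin{aPone}
$V(t)=\mathcal G(\varepsilon_{t+s}:s\in\Z^\nu)$ for a measurable function $\mathcal G$, $\E V(0)^2<\infty$, and $\Theta(V):=\Theta(V(0)-\mu)<\infty$.
\end{aPone}

\begin{aPtwo}
$\min_\lambda f(\lambda)>0$.
\end{aPtwo}

Assumption $\mathcal P$.1 resembles McLeish's approximation condition of size $-1/2$ \cite{Mc}, with the number of innovations in place of their distance. Let $\delta(s)$ be the $\mathbb L^2$ norm of the change in $V(0)$ when $\varepsilon_s$ is replaced by an independent copy. Theorems 4.1 and 5.1(b) of \cite{NY} assume at least that $\Delta_2=\sum_s\delta(s)<\infty$. Lemma \ref{lem:theta} shows that
\begin{equation}\label{eq:theta}
\Theta(V)\le2\sqrt2\,\Delta_2,\qquad \sum_t|\gamma(t)|\le\Theta(V)^2 .
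\end{equation}
Thus their condition implies Assumption $\mathcal P$.1, which in turn makes $f$ continuous.

\begin{example}[Linear and Volterra Fields]
Let the innovations be real and centered, with finite variance. Any Lipschitz function of $\sum_sa_s\varepsilon_{t-s}$ has $\Delta_2<\infty$ if $\sum_s|a_s|<\infty$. The field $\sum_{s\ne u}a_{s,u}\varepsilon_{t-s}\varepsilon_{t-u}$ has $\Delta_2<\infty$ if $\sum_s\{\sum_u(a_{s,u}^2+a_{u,s}^2)\}^{1/2}<\infty$.
\end{example}

\begin{example}[A Field That Is Not Stable]
Let the innovations be symmetric signs and let $B_k$ be disjoint sets of $2^k$ sites. The field $V(t)=\sum_{k\ge1}2^{-3k/4}\prod_{s\in B_k}\varepsilon_{t+s}$ has $\Theta(V)\le\sum_k2^{-k/4}<\infty$, whereas $\Delta_2=\sqrt2\sum_k2^{k/4}=\infty$.
\end{example}

\subsection{Assumptions on the window and the kernel}

\begin{aW}
$w_i/d_i\to0$ for every $i$.
\end{aW}

\begin{aK}
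The kernel is nonnegative and continuous almost everywhere, $\int K=1$, $\sup K=\operatorname{ess\,sup}K$, and $K^*(x)=\sup_{y\in x+[-1,1]^\nu}K(y)$ is integrable. The bandwidth satisfies $h_i\to0$ and $h_id_i\to\infty$ for every $i$.
\end{aK}

The uniform, Epanechnikov and Gaussian kernels qualify. So does every continuous probability density with a compactly supported Fourier transform, as in \cite[Theorem 5.1(b)]{NY}, because such a density equals its own convolution with a Schwartz function.

\section{Simultaneous Asymptotic Normality of Fourier Coefficients}\label{sec:fourier}

\begin{thm}\label{thm:main}
Suppose that Assumptions $\mathcal P$.1 and $\mathcal W$ hold, and fix $q\ge1$. There are numbers $e_T\to0$ such that
\[
\big|\E\psi(S(Z))-\E\psi(S(\Gamma))\big|\le e_T\Big(1+\frac{\log|\mathcal A|}{|W|}\Big)^{1/2}
\]
for every nonempty $\mathcal A\subset G^q$, every scan statistic $S$ over $\mathcal A$, and every $1$-Lipschitz function $\psi:\R\to\R$.
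\end{thm}

The factor on the right comes from the following inequality, proved in Lemma \ref{lem:max}. Under Assumption $\mathcal P$.1, for every box $T$, every window $W$ and every nonempty $J\subset G$,
\begin{equation}\label{eq:max}
\E\max_{j\in J}\frac1{|W|}\sum_{s\in W}|Z(j+s)|^2\le C_\nu\,\Theta(V)^2\Big(1+\frac{\log|J|}{|W|}\Big).
\end{equation}

Under Assumption $\mathcal P$.2, standardize the coefficients by
\[
\widetilde s(j,1)=\frac{\operatorname{Re}Z(j)}{\sqrt{g(\lambda_j)/2}},\qquad
\widetilde s(j,2)=\frac{\operatorname{Im}Z(j)}{\sqrt{g(\lambda_j)/2}}.
\]
Let $\mathcal B_q$ be the set of $q$-tuples $b=((j_1,k_1),\dots,(j_q,k_q))$ of distinct elements of $G\times\{1,2\}$. For $b\in\mathcal B_q$ and a shift $s$ put
\[
X_s^b=\big(\widetilde s(j_1+s,k_1),\dots,\widetilde s(j_q+s,k_q)\big)'.
\]

\begin{rem}
Take $W=\{0\}$ and $\mathcal A=\{(j_1,\dots,j_q)\}$. For a unit vector $c$, the variable $c'X_0^b$ is $(2/\min g)^{1/2}$ times a scan statistic. If $j_l+j_{l'}\ne0$ for all $l,l'$, its Gaussian counterpart is exactly standard normal. The Kolmogorov distance to $\Phi$ is at most twice the square root of the Wasserstein distance, so Theorem \ref{thm:main} gives
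\begin{equation}\label{eq:ny}
\sup_{b,c,z}\big|\PP(c'X_0^b\le z)-\Phi(z)\big|\to0,
\end{equation}
where $b$ ranges over such tuples. For $\nu=2$ this is \cite[Theorem 4.1]{NY}.
\end{rem}

We now replace the probability in \eqref{eq:ny} by a proportion computed from one sample:
\[
\KS_{T,q}=\max_{b\in\mathcal B_q}\ \sup_{|c|=1}\ \sup_{z\in\R}\Big|\frac1{|W|}\sum_{s\in W}\one\{c'X_s^b\le z\}-\Phi(z)\Big|.
\]
A bound on $\KS_{T,q}$ applies also to frequencies and weights selected after seeing the data. Define
\[
\kl(p,u)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u},\qquad
\Upsilon(y)=\sup\{p-u:0<u\le p<1,\ \kl(p,u)\le y\}.
\]
The function $\Upsilon$ is concave because $\kl$ is convex, and $\Upsilon(y)\le\sqrt{y/2}$ by Pinsker's inequality. Hence it is continuous on $[0,\infty)$. It is positive for $y>0$ and tends to $1$ as $y\to\infty$.

\begin{thm}\label{thm:ks}
Suppose that Assumptions $\mathcal P$.1, $\mathcal P$.2 and $\mathcal W$ hold. For every fixed $q\ge1$,
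\[
\KS_{T,q}=\Upsilon\Big(\frac{q\log|T|}{|W|}\Big)+o_p(1).
\]
In particular, $\KS_{T,q}\xrightarrow{p}0$ if and only if $|W|/\log|T|\to\infty$.
\end{thm}

For $q=1$ and weights that are uniform on a window, this determines exactly when the supremum over locations in \cite[Corollary 4.2]{NY} can be moved inside the probability, with real and imaginary parts treated separately.

\section{Maximal Error of Kernel Spectral Density Estimators}\label{sec:kernel}

For $\theta<1/\sup K$ and $\tau\ge0$ define
\begin{equation}\label{eq:psi}
\Lambda_K(\theta)=\int_{\R^\nu}\{-\log(1-\theta K(x))-\theta K(x)\}\,dx,\qquad
\Psi_K(\tau)=\inf_{0<\theta<1/\sup K}\frac{\tau+\Lambda_K(\theta)}{\theta}.
\end{equation}
The function $\Psi_K$ is concave and satisfies $\Psi_K(\tau)\ge\tau\sup K$. It tends to $0$ as $\tau\to0$, since $\Lambda_K(\theta)=O(\theta^2)$, and $\Psi_K(\tau)/\tau\to\sup K$ as $\tau\to\infty$. If $K$ is the indicator of a unit cube, $\Psi_K(\tau)$ is the nonnegative root of $x-\log(1+x)=\tau$.

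\begin{thm}\label{thm:kernel}
Suppose that Assumptions $\mathcal P$.1 and $\mathcal K$ hold, and let $\tau_T=(\log|T|)/M$. Then
\[
\sup_\lambda|\widehat f_T(\lambda)-f(\lambda)|=\Psi_K(\tau_T)\max_\lambda f(\lambda)+o_p(1+\tau_T).
\]
In particular, if $\Var V(0)>0$, then $\sup_\lambda|\widehat f_T(\lambda)-f(\lambda)|\xrightarrow{p}0$ if and only if
\[
|T|\,h_1\cdots h_\nu/\log|T|\to\infty.
\]
\end{thm}

\begin{rem}
Theorem 5.1(b) of \cite{NY} assumes more than four moments, geometric-moment contraction, a positive spectral density, and $(h_1h_2)^{-1}=O(|T|^\eta)$ for some $\eta<1/2$. None of these is needed here. Part (a) of that theorem starts from an assumed rate for the sample autocovariances, a hypothesis of a different kind. When $\tau_T\to0$, Theorem \ref{thm:kernel} asserts consistency only. Rates and limit laws under stronger assumptions are given in \cite{LW,WZ}.
\end{rem}

The last result shows that Assumption $\mathcal P$.1 cannot be replaced by Hannan's condition, however wide the window is.

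\begin{prop}\label{prop:hannan}
Given any sequence of boxes, and windows satisfying Assumption $\mathcal W$, there is a stationary field of unit variance with the following properties.
\begin{itemize}
\item[(a)] $V(0)$ is a function of the $\varepsilon_s$ with $s\le0$ coordinatewise, and $\E(V(0)\mid\varepsilon_s,s\ne0)=0$. Thus $f$ is constant and Hannan's condition in the form of \cite{KVW} holds.
\item[(b)] $\limsup\PP(\KS_{T,1}>1/5)>0$.
\end{itemize}
Similarly, given a kernel and bandwidths satisfying Assumption $\mathcal K$, there is a field of unit variance with property (a) for which $\sup_\lambda\widehat f_T(\lambda)$ is not bounded in probability.
\end{prop}

\section{Proofs}\label{sec:proofs}

We take $\mu=0$ throughout.

\subsection{Proof of Theorem \ref{thm:main} with lemmas}

A finite family $(Y_t)$ is called \emph{read-$r$} if each $Y_t$ is a function of a prescribed subset of one finite collection of independent variables, and each of these variables lies in at most $r$ of the subsets. Finner's inequality \cite{Fi} states that, for such a family and nonnegative functions $F_t$,
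\begin{equation}\label{eq:finner}
\E\prod_tF_t(Y_t)\le\prod_t\{\E F_t(Y_t)^r\}^{1/r}.
\end{equation}
We also have
\begin{equation}\label{eq:var}
\Var\sum_tY_t\le r\sum_t\Var Y_t.
\end{equation}
To see this, reveal the independent variables one at a time. At each step at most $r$ of the $Y_t$ have a nonzero martingale increment, and the Cauchy--Schwarz inequality applies.

\begin{lem}\label{lem:theta}
The inequalities \eqref{eq:theta} hold. Under Assumption $\mathcal P$.1, for each $\epsilon>0$ there is a bounded centered function $Y(0)$ of finitely many innovations whose shifts form a field $Y$ with
\[
\Theta(V-Y)\le\epsilon,\qquad\sup_\lambda\big|\sqrt{g(\lambda)}-\sqrt{g_Y(\lambda)}\big|\le\epsilon .
\]
\end{lem}

\begin{proof}
By Jensen's inequality, adding $\varepsilon_s$ to any set of conditioning innovations changes the conditional expectation of $V(0)$ by at most $\delta(s)$ in $\mathbb L^2$. In particular, the sites with $\delta(s)=0$ can be discarded. Suppose $\Delta_2<\infty$ and list the other sites so that their values satisfy $\delta_1\ge\delta_2\ge\cdots$. Let $V_k$ be the conditional expectation of $V(0)$ given the first $k$ of these innovations. For $k\ge0$, the variable $X_k=V_{2^{k+1}-1}-V_{2^k-1}$ depends on at most $2^{k+1}$ innovations, and $\|X_k\|_2\le2^{k/2}\delta_{2^k}$ by orthogonality. Hence
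\[
\Theta(V)\le\sqrt2\sum_{k\ge0}2^k\delta_{2^k}\le2\sqrt2\,\Delta_2 .
\]

Next let $P_sX=\E(X\mid\varepsilon_u,u\preceq s)-\E(X\mid\varepsilon_u,u\prec s)$, where $\preceq$ is the lexicographic order. A centered function $X$ of $r$ innovations is the orthogonal sum of at most $r$ nonzero terms $P_sX$, so $\sum_s\|P_sX\|_2\le\sqrt r\|X\|_2$. Let $\widetilde X$ be a centered function of $\tilde r$ innovations, with shifts $\widetilde X(t)$. Since the order is translation invariant,
\[
\sum_t|\Cov(X,\widetilde X(t))|\le\sum_{t,s}\|P_sX\|_2\|P_{s-t}\widetilde X\|_2\le\sqrt{r\tilde r}\,\|X\|_2\|\widetilde X\|_2 .
\]
Summing over pairs of terms of an expansion of $V(0)$ gives the second inequality in \eqref{eq:theta}.

To obtain $Y(0)$, keep finitely many terms of an expansion of finite cost, then truncate and recenter each of them. Finally, $g(\lambda)=\lim n^{-1}\E|\sum_{t\in T}V(t)e^{-\ii\lambda't}|^2$. The triangle inequality therefore gives $|\sqrt g-\sqrt{g_Y}|\le\sqrt{g_{V-Y}}\le\Theta(V-Y)$.
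\end{proof}

Split $(0,1]^\nu$ into $D$ half-open boxes with sides $1/w_i$. The sites $t\in T$ for which $t/d$ lies in a given box form a \emph{cell}. The sides of a cell are at most $2d_i/w_i$, so it has at most $2^\nu n/D$ sites.

\begin{lem}\label{lem:max}
Let $(Y_t)_{t\in T}$ be a centered read-$r$ family such that $\sum_{t\in B}\E Y_t^2\le v$ for every cell $B$. Then, for every nonempty $J\subset G$,
\begin{equation}\label{eq:atom}
\Big\|\max_{j\in J}|\widehat Y|_j\Big\|_2\le C_\nu\Big(\frac{rv\,(D+\log|J|)}{n}\Big)^{1/2}.
\end{equation}
Consequently \eqref{eq:max} holds.
\end{lem}

\begin{proof}
By scaling we may assume $rv=1$. Put $\theta=(D+\log|J|)^{1/2}\ge1$.

\emph{Step 1: reduction to linear forms.} For a unit vector $u\in\mathbb C^W$ let $P_u(x)=\sum_{s\in W}u_se^{-2\pi\ii s'x}$. On an interval of length $1/w$, any smooth $P$ satisfies $\sup|P|\le w\int|P|+\int|P'|$. Apply this in each coordinate of one of the $D$ boxes $Q$, and then use the Cauchy--Schwarz inequality:
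\[
\sup_Q|P_u|^2\le2^\nu D\sum_{A\subset\{1,\dots,\nu\}}\int_Q\Big|\Big(\prod_{i\in A}w_i^{-1}\partial_i\Big)P_u\Big|^2 .
\]
Parseval's identity gives $\sum_Q\sup_Q|P_u|^2\le C_0^2D$, with $C_0^2=2^\nu(1+4\pi^2)^\nu$.

Let $\mathcal C$ be the set of vectors with entries
\[
c_t=(C_0\sqrt D)^{-1}\operatorname{Re}\{e^{-\ii\lambda_j't}P_u(t/d)\},
\]
where $j\in J$ and $u$ ranges over a $1/2$-net of the unit sphere with at most $5^{2D}$ points. Write $\alpha_B=\max_{t\in B}|c_t|$. Then
\begin{equation}\label{eq:net}
\max_{j\in J}|\widehat Y|_j\le\frac{2C_0}{\sqrt n}\max_{c\in\mathcal C}\sum_tc_tY_t,\qquad|\mathcal C|\le e^{4\theta^2},\qquad\sum_B\alpha_B^2\le1 .
\end{equation}

\emph{Step 2: a bound within a cell.} For $x\ge0$ put $H_B(x)=\sum_{t\in B}\min(xrY_t^2,|Y_t|)$. We claim that there are random variables $S_B\ge0$ with
\begin{equation}\label{eq:cell}
\E S_B^2\le8,\qquad H_B(x)\le S_B+6x\quad\text{for all }x\ge0 .
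\end{equation}
We have $\E H_B(x)\le x$, and $\Var H_B(1)\le1$ by \eqref{eq:var}. Thus $\E H_B(1)^2\le2$. For $x\ge1$, the $t$th summand of $H_B(x)-H_B(1)$ vanishes when $r|Y_t|\ge1$, so it lies in $[0,1/r]$. Since $e^y\le1+2y$ on $[0,1]$, \eqref{eq:finner} yields $\E e^{H_B(x)-H_B(1)}\le e^{2x}$. Therefore
\[
R_B=\sup_{k\ge1}\{H_B(2^k)-H_B(1)-3\cdot2^k\}
\]
satisfies $\E e^{R_B}\le\sum_{k\ge1}e^{-2^k}\le1$, and hence $\E(R_B)_+^2\le2$. As $H_B$ is nondecreasing, \eqref{eq:cell} holds with $S_B=H_B(1)+(R_B)_+$.

\emph{Step 3: the union bound.} Let $\omega(y)=\min(y^2,|y|)$. For all real $y$ we have $e^{y-\omega(y)}\le1+y+y^2$. Indeed, for $|y|\ge1$ the left side is at most $1$, and for $|y|\le1$ it is at most $e^y\le1+y+y^2$. Put
\[
R(c)=\sum_tc_tY_t-\frac1{r\theta}\sum_t\omega(r\theta c_tY_t).
\]
By \eqref{eq:finner} and \eqref{eq:net},
\[
\E e^{\theta R(c)}\le\exp\Big(r\theta^2\sum_tc_t^2\,\E Y_t^2\Big)\le e^{\theta^2}.
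\]
Hence $\PP(\max_{\mathcal C}R(c)>5\theta+x)\le e^{-x}$ for $x\ge0$. By \eqref{eq:cell}, the subtracted term satisfies, for all $c\in\mathcal C$ at once,
\[
\frac1{r\theta}\sum_t\omega(r\theta c_tY_t)\le\sum_B\alpha_BH_B(\theta\alpha_B)\le6\theta+\Big(\sum_BS_B^2\Big)^{1/2}.
\]
Since $\E\sum_BS_B^2\le8D\le8\theta^2$, we get $\|\max_{\mathcal C}\sum_tc_tY_t\|_2\le16\theta$. With \eqref{eq:net} this proves \eqref{eq:atom}.

Finally, let $V(0)=\sum_kX_k$ be an expansion as in the definition of $\Theta$. The shifts of $X_k$ form a read-$r_k$ family, for which one can take $v=2^\nu(n/D)\|X_k\|_2^2$. Summing \eqref{eq:atom} over $k$ by Minkowski's inequality gives \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\kappa=(1+D^{-1}\log|\mathcal A|)^{1/2}$. All bounds below are uniform in $\mathcal A$, $S$ and $\psi$.

\emph{Step 1: reduction to a bounded periodic field.} Let $J$ be the set of frequencies that occur in the tuples of $\mathcal A$. Then $|J|\le q|\mathcal A|$ and $|S(z)-S(\tilde z)|\le\sqrt q\max_{j\in J}|z-\tilde z|_j$. Fix $\epsilon>0$, take $Y$ from Lemma \ref{lem:theta}, and let $\Gamma_Y(j)=\sqrt{g_Y(\lambda_j)}\,\zeta(j)$. Applying \eqref{eq:max} to $V-Y$ and to Gaussian white noise gives
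\begin{equation}\label{eq:red1}
\E|S(Z)-S(\widehat Y)|+\E|S(\Gamma)-S(\Gamma_Y)|\le C_{\nu,q}\,\epsilon\kappa .
\end{equation}

Suppose $Y(0)$ depends on the innovations in $[-\ell,\ell]^\nu$, and let $\min_id_i>8\ell$. Define $Y^\circ$ in the same way as $Y$, but from the periodic extension of $(\varepsilon_t)_{t\in T}$. On $T$, the family $Y-Y^\circ$ is bounded, centered and read-$2(2\ell+1)^\nu$. It vanishes except within distance $\ell$ of the boundary. A cell contains at most $C_\nu\ell(n/D)\max_i(w_i/d_i)$ such sites. So \eqref{eq:atom} and Assumption $\mathcal W$ give
\begin{equation}\label{eq:red2}
\E|S(\widehat Y)-S(\widehat{Y^\circ})|=o(\kappa).
\end{equation}
From now on sites are added modulo $d$. The covariance matrix of $Y^\circ$ is circulant, with eigenvalues $g_Y(\lambda_j)$. If $\Xi$ is an independent centered Gaussian vector with this covariance, then $\widehat\Xi$ has the law of $\Gamma_Y$. It remains to compare $Y^\circ$ with $\Xi$.

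\emph{Step 2: interpolation.} Let $\mathcal N_1=\{-2\ell,\dots,2\ell\}^\nu$ and $\mathcal N_2=\{-4\ell,\dots,4\ell\}^\nu$. For a smooth function $H$ on $\R^T$ define
\[
\mathcal D_t^kH(y)=\sup|\partial_{t_1}\cdots\partial_{t_k}H(y+z)|.
\]
The supremum is over $t_1,\dots,t_k\in t+\mathcal N_2$ and over vectors $z$ supported on $t+\mathcal N_2$ with entries bounded by $\|Y(0)\|_\infty$. We claim that, if the derivatives of $H$ of orders one to three are bounded, then
\begin{equation}\label{eq:interp}
|\E H(Y^\circ)-\E H(\Xi)|\le C_Y\sup_y\sum_{t\in T}\mathcal D_t^3H(y).
\end{equation}
For $0<v<1$ put $X=\sqrt v\,Y^\circ+\sqrt{1-v}\,\Xi$. Gaussian integration by parts gives
\[
2\frac d{dv}\E H(X)=\sum_t\Big\{v^{-1/2}\E[Y^\circ(t)\partial_tH(X)]-\sum_{u\in\mathcal N_1}\gamma_Y(u)\,\E\,\partial_t\partial_{t+u}H(X)\Big\}.
\]
Let $X^{t,i}$ be $X$ with $Y^\circ$ set to zero on $t+\mathcal N_i$. Since $Y^\circ(t)$ is centered and independent of $X^{t,1}$, the first term in braces equals
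\[
\sum_{u\in\mathcal N_1}\int_0^1\E\big[Y^\circ(t)Y^\circ(t+u)\,\partial_t\partial_{t+u}H\big(X^{t,1}+x(X-X^{t,1})\big)\big]\,dx .
\]
In both terms replace the argument of the second derivative by $X^{t,2}$. The error is at most $C_Y\E\mathcal D_t^3H(X)$. The two terms then cancel, because $Y^\circ(t)Y^\circ(t+u)$ is independent of $X^{t,2}$. Integration over $v$ proves \eqref{eq:interp}.

\emph{Step 3: smoothing one statistic.} Let $U_a:\R^T\to\R^{2qD}$ map $y$ to the real and imaginary parts of the $\widehat y(a_l+s)$. Its operator norm is at most $\sqrt q$, and its columns $u_t$ have length $\varrho=\sqrt{qD/n}\to0$. We can write $\phi_a(\widehat y)=\varphi_a(U_ay)$ with $\varphi_a$ Lipschitz of constant $D^{-1/2}$ on the range of $U_a$. Extend $\varphi_a$ to $\R^{2qD}$ by orthogonal projection. Fix $\eta>0$ and put
\[
\varphi_a^\eta(x)=\E\varphi_a(x+\eta\N),\qquad F_a(y)=\varphi_a^\eta(U_ay).
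\]
Then $|F_a(y)-\phi_a(\widehat y)|\le\eta\sqrt{2q}$ and $|\partial_tF_a|\le\sqrt{q/n}$.

The function $\varphi_a^\eta$ is entire. The Hermite expansion of $\varphi_a(x+\eta\,\cdot)$ and the Gaussian Poincar\'e inequality give
\[
\sum_{k\ge1}\frac{\eta^{2k}}{k!}\|\nabla^k\varphi_a^\eta(x)\|_{\rm HS}^2=\Var\varphi_a(x+\eta\N)\le\frac{\eta^2}D,
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. Any tensor $A$ satisfies $\sum_t\|A(u_t,\cdot)\|_{\rm HS}^2\le q\|A\|_{\rm HS}^2$. Hence, for fixed offsets $s_1,\dots,s_k$,
\[
\sum_t|\partial_{t+s_1}\cdots\partial_{t+s_k}F_a(y)|\le\varrho^{k-1}\sqrt{nq}\,\|\nabla^k\varphi_a^\eta(U_ay)\|_{\rm HS}\le q\sqrt{k!}\,\eta^{1-k}\varrho^{k-2}.
\]
Now expand each derivative at $y+z$ in its Taylor series about $y$. For $k=2,3$ and $\varrho\le1$ we obtain
\begin{equation}\label{eq:deriv}
\sum_t\mathcal D_t^kF_a(y)\le q\sum_{p\ge0}\frac{\|Y(0)\|_\infty^p|\mathcal N_2|^{k+p}\sqrt{(k+p)!}}{p!\,\eta^{k+p-1}}\,\varrho^{k+p-2}\le C\varrho^{k-2}.
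\end{equation}
Here and in the next step, $C$ may depend on $Y,\eta,q$ and $\nu$.

\emph{Step 4: smoothing the maximum.} Let $\beta=(\log n)^2$ and
\[
F=\beta^{-1}\log\sum_{a\in\mathcal A}e^{\beta F_a},\qquad\pi_a=e^{\beta(F_a-F)},\qquad H=\psi^\eta\circ F,
\]
where $\psi^\eta(x)=\E\psi(x+\eta\N)$. Since $|\mathcal A|\le n^q$,
\begin{equation}\label{eq:smooth}
|H(y)-\psi(S(\widehat y))|\le\eta(1+\sqrt{2q})+q/\log n .
\end{equation}
We have $\partial_tF=\sum_a\pi_a\partial_tF_a$ and $\partial_t\pi_a=\beta\pi_a(\partial_tF_a-\partial_tF)$. As $\beta/\sqrt n\to0$, it follows that $\pi_a(y+z)\le C\pi_a(y)$ for the vectors $z$ in the definition of $\mathcal D_t^k$. The chain rule then gives
\[
\mathcal D_t^3H(y)\le C\sum_a\pi_a(y)\big\{\mathcal D_t^3F_a(y)+\beta n^{-1/2}\mathcal D_t^2F_a(y)+\beta^2n^{-3/2}\big\}.
\]
Since $\sum_a\pi_a=1$, \eqref{eq:deriv} bounds the right side of \eqref{eq:interp} by $C(\varrho+\beta^2n^{-1/2})$, which tends to $0$. Together with \eqref{eq:red1}, \eqref{eq:red2} and \eqref{eq:smooth}, this shows that
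\[
\limsup\ \sup_{\mathcal A,S,\psi}\kappa^{-1}\big|\E\psi(S(Z))-\E\psi(S(\Gamma))\big|\le C_{\nu,q}(\epsilon+\eta).
\]
Let $\epsilon$ and $\eta$ tend to $0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ks} with a lemma}

Call $j\in G$ \emph{special} if $j+W$ meets $-(j+W)$. Call $j$ and $\tilde j$ \emph{linked} if $\tilde j+W$ meets $j+W$ or $-(j+W)$. There are at most $4^\nu D$ special frequencies, and each frequency is linked to at most $2^{\nu+1}D$ frequencies, itself included. A set is \emph{separated} if it contains no special frequency and no two distinct linked ones. A greedy choice shows that
\begin{equation}\label{eq:sep}
\text{every }J\subset G\text{ has a separated subset of size at least }(|J|-4^\nu D)/(2^{\nu+1}D).
\end{equation}
As $j$ ranges over a separated set and $s$ over $W$, the variables $\zeta(j+s)$ are i.i.d.

\begin{lem}\label{lem:gauss}
If $D^{-1}\log n\to\tau<\infty$ and $Z$ is replaced by $\Gamma$, then $\KS_{T,q}\xrightarrow{p}\Upsilon(q\tau)$.
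\end{lem}

\begin{proof}
Note that $D\to\infty$.

\emph{Upper bound.} We first prove that, for every bounded measurable $\chi$ on $\R^q$,
\begin{equation}\label{eq:dv}
\max_{b\in\mathcal B_q}\frac1D\sum_{s\in W}\chi(X_s^b)\le\log\E e^{\chi(\N)}+q\tau+o_p(1).
\end{equation}
Fix $b$. Call $s\in W$ regular if $j_l+j_{l'}+2s\ne0$ for all $l,l'$. At most $2^\nu q^2$ shifts are not regular, and $X_s^b$ is standard normal when $s$ is regular.

Join the indices $l$ and $l'$ if $j_l$ and $j_{l'}$ are linked. Let $\mathcal I_0$, possibly empty, be the union of the components of this graph that contain a special frequency. Let $\mathcal I_1,\dots,\mathcal I_k$ be the other components, in order of nonincreasing size. Put $r_0=2q$, $r_i=|\mathcal I_i|$ for $1\le i\le k$, and $r_{k+1}=0$. For each $i$, consider the array of subvectors of $X_s^b$, $s\in W$, with coordinates in $\mathcal I_i$. These arrays are independent, and the $i$th is a read-$r_i$ family.

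Define $\chi_{-1}=\log\E e^{\chi(\N)}$ and, for $0\le i\le k$,
\[
\chi_i(x)=\log\E\big(e^{\chi(\N)}\,\big|\,\N_l=x_l,\ l\in\mathcal I_0\cup\dots\cup\mathcal I_i\big),\qquad
A_i=\frac1{r_i}\sum_{s\text{ regular}}(\chi_i-\chi_{i-1})(X_s^b).
\]
Thus $\chi_k=\chi$. By \eqref{eq:finner}, the conditional expectation of $e^{A_i}$ given the preceding arrays is at most $1$. Hence $\E e^{A_0+\dots+A_i}\le1$.

The random variable $A_0+\dots+A_i$ is specified by the ordered partition, the set of irregular shifts, and the entries of $b$ with indices in $\mathcal I_0\cup\dots\cup\mathcal I_i$. By the counts preceding \eqref{eq:sep}, there are at most $(2D)^Cn^i$ possibilities, with $C=C(\nu,q)$. Markov's inequality shows that, with probability tending to one,
\[
A_0+\dots+A_i\le i\log n+\sqrt D\qquad\text{for all }b\text{ and }i.
\]
On this event, summation by parts gives
\[
\sum_{s\text{ regular}}\{\chi(X_s^b)-\chi_{-1}\}=\sum_{i=0}^k(r_i-r_{i+1})(A_0+\dots+A_i)\le q\log n+2q\sqrt D,
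\]
which proves \eqref{eq:dv}.

Let $B$ be a Borel set with $u=\PP(\N\in B)>0$. If $u+\Upsilon(q\tau)<p<1$, then $\theta=\log\{p(1-u)/(u(1-p))\}$ is positive and
\[
\theta p-\log(1-u+ue^\theta)=\kl(p,u)>q\tau .
\]
Taking $\chi=\theta\one_B$ in \eqref{eq:dv}, we conclude that
\[
\max_bD^{-1}\sum_{s\in W}\one_B(X_s^b)\le u+\Upsilon(q\tau)+o_p(1).
\]
This bound is trivial if no such $p$ exists.

For each $\epsilon>0$ there are finitely many Borel sets of positive measure such that every half-space is contained in one of them whose Gaussian measure exceeds its own by at most $\epsilon$. One may use sets $\{c'x\le z\}\cup\{|x|>R\}$, with $R$ large and $(c,z)$ in a fine finite grid. Apply the last bound to these sets. Since complements of half-spaces are half-spaces, we obtain $\KS_{T,q}\le\Upsilon(q\tau)+o_p(1)$.

\emph{Lower bound.} We may assume $\tau>0$. The argument is a second moment computation of the kind used for the multivariate covering lemma \cite{EK}. Fix $0<u<p<1$ with $\kl(p,u)<q\tau$. Let
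\[
B=\Big\{x:q^{-1/2}\sum_lx_l\le\Phi^{-1}(u)\Big\},\qquad\rho=\frac pu\one_B+\frac{1-p}{1-u}\one_{B^c}.
\]
Then $\rho$ is an exchangeable density with respect to the standard Gaussian law. For $A\subset\{1,\dots,q\}$ let $\rho_A$ be the corresponding marginal density, and let $\mathcal H_{|A|}=\E[\rho_A(\N)\log\rho_A(\N)]$. By the chain rule, $\mathcal H_k-\mathcal H_{k-1}$ is the conditional relative entropy of one coordinate given $k-1$ others. By convexity and exchangeability it is nondecreasing in $k$. This gives Han's inequality $\mathcal H_k\le k\mathcal H_q/q$. As $\mathcal H_q=\kl(p,u)$, we have $\mathcal H_k+\epsilon<k\tau$ for $1\le k\le q$ and all small $\epsilon>0$.

By \eqref{eq:sep} there are disjoint sets $J_1,\dots,J_q$ with separated union and common size $N_T=e^{D(\tau+o(1))}$. Consider the $N_T^q$ tuples $b$ with $j_l\in J_l$ and $k_l=1$. Let $\Omega_b$ be the event that
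\[
\frac1D\sum_{s\in W}\one_B(X_s^b)\ge p-\epsilon\qquad\text{and}\qquad\prod_{s\in W}\rho_A(X_s^b)\le e^{D(\mathcal H_{|A|}+\epsilon)}\quad\text{for all }A\ne\emptyset .
\]
Put $L_b=\one_{\Omega_b}\prod_s\rho(X_s^b)$. The law of large numbers under the density $\rho$ gives $\E L_b\to1$.

Suppose that $b$ and $\tilde b$ agree exactly in the positions in $A$. Then $L_b$ and $L_{\tilde b}$ are conditionally independent given the shared coordinates, and independent if $A=\emptyset$. For $A\neq\emptyset$ their conditional means are at most $e^{D(\mathcal H_{|A|}+\epsilon)}$, so $\E L_bL_{\tilde b}\le e^{D(\mathcal H_{|A|}+\epsilon)}$. Consequently
\[
\Var\Big(N_T^{-q}\sum_bL_b\Big)\le\sum_{A\ne\emptyset}N_T^{-|A|}e^{D(\mathcal H_{|A|}+\epsilon)}\to0 .
\]
With probability tending to one some $\Omega_b$ therefore occurs, and then $\KS_{T,q}\ge p-u-\epsilon$. The continuity of $\Upsilon$ completes the proof.
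\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ks}]
It suffices to treat subsequences along which $D^{-1}\log n\to\tau\in[0,\infty]$. For $\eta>0$ let $\sigma_\eta(x)=\eta^{-1}\int_0^\eta\one\{x\le v\}\,dv$.

Suppose $\tau<\infty$, and put
\[
\KS^\eta=\sup_{b,c,z}\Big|\frac1D\sum_{s\in W}\sigma_\eta(c'X_s^b-z)-\E\sigma_\eta(\N-z)\Big|.
\]
Then $\KS^\eta\le\KS_{T,q}\le\KS^\eta+\eta$. Moreover, $\KS^\eta$ is $\eta^{-1}(2/\min g)^{1/2}$ times a scan statistic over a subset of $G^q$. By Theorem \ref{thm:main}, the Wasserstein distance between its laws under $Z$ and under $\Gamma$ tends to zero. The result follows from Lemma \ref{lem:gauss} on letting $\eta\to0$.

Suppose $\tau=\infty$. Since $\KS_{T,1}\le\KS_{T,q}\le1$, it is enough to show that $\E\,\KS_{T,1}\to1$. Fix $z$ and $\epsilon\in(0,1)$, and choose $C$ with $e^C\{1-\Phi(z+1)\}\ge1/\epsilon$. As $D=o(\log n)$, \eqref{eq:sep} provides a separated set $\mathcal A$ of size $\lceil e^{CD}\rceil$. Consider
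\[
S=\max_{j\in\mathcal A}\frac1D\sum_{s\in W}\{1-\sigma_1(\widetilde s(j+s,1)-z)\}\le\KS_{T,1}+1-\Phi(z).
\]
Under $\Gamma$, some window has all its values above $z+1$ with probability at least $1-\exp(-\epsilon^{-D})\ge1-\epsilon$, and in that case $S=1$. Since $D^{-1}\log|\mathcal A|$ is bounded, Theorem \ref{thm:main} gives $\liminf\E\,\KS_{T,1}\ge\Phi(z)-\epsilon$. Let $z\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel} with a lemma}

Write $f^*=\max f$ and $\kappa^2=1+\tau_T$. We may assume that $\tau_T\to\tau\in[0,\infty]$. For a bounded integrable function $L\ge0$, not identically zero, define $\Lambda_L$ and $\Psi_L$ as in \eqref{eq:psi}. The function $\overline\Psi_L(y)=\Psi_L(y)/(1+y)$ extends continuously to $[0,\infty]$, with $\overline\Psi_L(0)=0$ and $\overline\Psi_L(\infty)=\sup L$. Put
\[
\widehat f_L(\lambda)=\frac1{(2\pi)^\nu M}\sum_{j\in\Z^\nu}L\Big(\frac{\lambda-\lambda_j}h\Big)I(j),\qquad\mathcal E_L(\lambda)=\widehat f_L(\lambda)-f(\lambda)\int L .
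\]

\begin{lem}\label{lem:step}
Let $L$ be a finite combination, with positive coefficients, of indicators of half-open cubes. Then
\begin{equation}\label{eq:step}
\kappa^{-2}\sup_\lambda|\mathcal E_L(\lambda)|\le f^*\overline\Psi_L(\tau)+o_p(1),\qquad
\kappa^{-2}\sup_\lambda\mathcal E_L(\lambda)\ge f^*\overline\Psi_L(\tau)-o_p(1).
\end{equation}
\end{lem}

\begin{proof}
Let $L_s^+$ and $L_s^-$ be the supremum and infimum of $L((s+u)/m)$ over $u\in[0,1)^\nu$. Choose a window with $w_i=\lceil C_Lm_i\rceil$, and a vector $s_0$, such that $-s\in s_0+W$ whenever $L_s^+>0$. This window satisfies Assumption $\mathcal W$, and $D\asymp M\to\infty$.

\emph{Step 1: the Gaussian upper bound.} First replace $Z$ by $\Gamma$. Let $E_j=|\zeta(j)|^2\one\{j\ne0\}$ for $j\in G$, and let $Q_l^\pm=M^{-1}\sum_sL_s^\pm E_{l-s}$. If $\lambda=2\pi(l+u)/d$ with $u\in[0,1)^\nu$, the uniform continuity of $f$ gives
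\begin{equation}\label{eq:sand}
\{f(\lambda)-o(1)\}Q_l^-\le\widehat f_L(\lambda)\le\{f(\lambda)+o(1)\}Q_l^+
\end{equation}
uniformly in $\lambda$. Each $Q_l^\pm$ has mean $\int L+o(1)$ and fourth central moment $O(M^{-2})$. Hence $Q_l^\pm\to\int L$ in probability, uniformly over the $O(M)$ values of $l$ for which $l+s_0$ is special.

For all other $l$ the $E_{l-s}$ involved are independent standard exponential variables. So, for $\theta<1/\sup L$,
\begin{equation}\label{eq:mgf}
\frac1M\log\E\exp\Big\{\theta M\Big(Q_l^\pm-\int L\Big)\Big\}=-\frac1M\sum_s\log(1-\theta L_s^\pm)-\theta\int L\to\Lambda_L(\theta).
\end{equation}
For $0<\theta<1/\sup L$ we have $\Lambda_L(-\theta)\le\Lambda_L(\theta)$. Chernoff's bound and a union bound over $n=e^{M\tau_T}$ values of $l$ give
\[
\max_l\Big|Q_l^\pm-\int L\Big|\le\frac{\tau_T+\Lambda_L(\theta)}\theta+o_p(1).
\]
Divide by $\kappa^2$, pass to the limit and optimize over $\theta$. By \eqref{eq:sand}, this proves the first bound in \eqref{eq:step}. When $\tau=0$ it also proves the second.

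\emph{Step 2: the Gaussian lower bound.} Let $\tau>0$, so that $M=O(\log n)$. Given $\epsilon>0$, a positive proportion of the $l\in G$ satisfy $f(\lambda_l)\ge f^*-\epsilon$. By \eqref{eq:sep} we can select $n^{1-o(1)}$ of them for which the $l+s_0$ are separated. The corresponding $Q_l^-$ are i.i.d. Note also that $L_s^-=\sup L$ for some $s$ once $T$ is large.

If $\tau=\infty$, keep only the term with this $s$. The maximum of $n^{1-o(1)}$ independent standard exponential variables is $(1+o_p(1))\log n$. So the largest selected $Q_l^-$ is at least $(1-o_p(1))\tau_T\sup L$, as required.

If $\tau<\infty$, note that the expectation in \eqref{eq:mgf} is eventually infinite for $\theta\ge1/\sup L$. On $(-\infty,1/\sup L)$ the limit $\Lambda_L$ is differentiable, and it tends to infinity at the right endpoint. Under these conditions the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives, for $x<y$,
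\[
\liminf\frac1M\log\PP\Big(Q_l^--\int L>x\Big)\ge-\sup_{\theta<1/\sup L}\{\theta y-\Lambda_L(\theta)\}.
\]
Take $0<x<y<\Psi_L(\tau)$, and choose $\tau_1<\tau$ with $y\le\Psi_L(\tau_1)$. By the definition of $\Psi_L$, the supremum is at most $\tau_1$. There are $e^{M(\tau+o(1))}$ independent trials, so with probability tending to one some selected $Q_l^-$ exceeds $\int L+x$. With \eqref{eq:sand}, this proves \eqref{eq:step} for $\Gamma$.

\emph{Step 3: transfer to $Z$.} Let $A=f^*\{\overline\Psi_L(\tau)+\int L\}+1$ and
\[
S^\pm=\kappa^{-2}\sup_\lambda\ \pm\Big[\min\{\widehat f_L(\lambda),A\kappa^2\}-f(\lambda)\int L\Big].
\]
For $\lambda$ and $l$ as in \eqref{eq:sand}, $\widehat f_L(\lambda)^{1/2}$ is a seminorm in $Z$ bounded by $C|Z|_{l+s_0}$. Thus $S^\pm$ is $2C\sqrt A/\kappa$ times a scan statistic over $G$. Since $(1+D^{-1}\log n)^{1/2}=O(\kappa)$, Theorem \ref{thm:main} shows that the Wasserstein distance between $S^\pm(Z)$ and $S^\pm(\Gamma)$ tends to zero. By Steps 1 and 2,
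\[
S^+(Z)\xrightarrow{p}f^*\overline\Psi_L(\tau),\qquad S^-(Z)\le f^*\overline\Psi_L(\tau)+o_p(1).
\]
If $\widehat f_L$ reaches $A\kappa^2$ at some frequency, then $S^+\ge f^*\overline\Psi_L(\tau)+1$. So with probability tending to one the truncation has no effect, and \eqref{eq:step} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
By dominated convergence, $M^{-1}\sum_jK(j/m)\to1$. Hence $\widehat f_T=(1+o(1))\widehat f_K$, and it suffices to prove $\kappa^{-2}\sup|\mathcal E_K|\xrightarrow{p}f^*\overline\Psi_K(\tau)$.

For a large integer $R$, divide $[-R,R)^\nu$ into half-open cubes of side $2^{-R}$. On each cube let $K_R^+$ and $K_R^-$ equal the supremum and the infimum of $K$, and let both vanish outside $[-R,R)^\nu$. With $K_R^{\rm out}=K\one_{\R^\nu\setminus[-R,R)^\nu}$ we have
\[
K_R^-\le K\le K_R^++K_R^{\rm out}.
\]
The $j$ for which $(\lambda-\lambda_j)/h$ lies in a given half-open unit cube fit into a translate of the window with $w_i=\lceil m_i\rceil$. Summing over the unit cubes outside $[-R,R)^\nu$ and using \eqref{eq:max}, we get
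\[
\kappa^{-2}\,\E\sup_\lambda\widehat f_{K_R^{\rm out}}(\lambda)\le C\,\Theta(V)^2\int_{\R^\nu\setminus[-R,R)^\nu}K^*,
\]
which tends to zero as $R\to\infty$.

Let $L_R$ denote either $K_R^+$ or $K_R^-$. Then $L_R\to K$ almost everywhere and $L_R\le K^*\le\sup K$. It follows that $\int L_R\to1$, that $\sup L_R\to\sup K$, and that $\Lambda_{L_R}(\theta)\to\Lambda_K(\theta)$ for $0<\theta<1/\sup K$. Since $\widehat f_L$ is additive and monotone in $L$, Lemma \ref{lem:step} gives the theorem once we show that
\[
\overline\Psi_{L_R}(\tau)\to\overline\Psi_K(\tau).
\]
This is clear for $\tau=0$ and $\tau=\infty$. For $0<\tau<\infty$, the convergence of $\Lambda_{L_R}$ gives $\limsup\Psi_{L_R}(\tau)\le\Psi_K(\tau)$. For the reverse inequality, let $\theta_R$ attain the infimum defining $\Psi_{L_R}(\tau)$ to within $1/R$. Along any subsequence we may assume $\theta_R\to\theta_*\le1/\sup K$, and $\theta_*>0$ because $\tau/\theta_R$ is bounded. Each $\Lambda_{L_R}$ is increasing for positive arguments. Hence, for $0<\theta<\theta_*$,
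\[
\liminf\Psi_{L_R}(\tau)\ge\frac{\tau+\Lambda_K(\theta)}{\theta_*}\ge\frac\theta{\theta_*}\Psi_K(\tau).
\]
Letting $\theta\uparrow\theta_*$ proves the formula. The criterion for consistency follows because $\Psi_K(y)\to0$ as $y\to0$ and $\Psi_K(y)\ge y\sup K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hannan}}

\begin{proof}
The field consists of rare bursts of Gaussian noise. Let $b_k=\lceil\exp(4^k)\rceil$. From the given sequence select a subsequence of boxes $T_k$ with $d_1\ge4\pi b_kw_1$, and put $n_k=|T_k|$. Let $\varepsilon_t$ consist of independent variables $\beta_t^k\sim\text{Bernoulli}(1/n_k)$ and $\eta_t^{k,l}\sim N(0,1)$, for $k\ge1$ and $0\le l<b_k$. With $e_1$ the first coordinate vector, define
\[
V(t)=\sum_{k\ge1}\Big(\frac{n_k}{2^kb_k}\Big)^{1/2}\sum_{l=0}^{b_k-1}\beta^k_{t-le_1}\eta_t^{k,l}.
\]
This field has unit variance and satisfies (a).

Take $T=T_k$. Let $\Omega_k$ be the event that $\beta^k_{t_0}=1$ for some $t_0\in T$ with $t_0+(b_k-1)e_1\in T$. Then $\PP(\Omega_k)\ge1-e^{-1/2}$. On $\Omega_k$ take the first such $t_0$ and write $Z=Z_1+Z_2$, where $Z_1$ is the contribution of this burst:
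\[
Z_1(j)=(2^kb_k)^{-1/2}e^{-\ii\lambda_j't_0}P(2\pi j_1/d_1),\qquad P(x)=\sum_{l=0}^{b_k-1}\eta^{k,l}_{t_0+le_1}e^{-\ii lx}.
\]
The values of $|P|^2/b_k$ at the points $2\pi p/b_k\in(0,\pi)$, $p\in\Z$, are independent standard exponential variables. So $\max|P|^2\ge\frac12b_k\log b_k$ with conditional probability tending to one. By Bernstein's inequality $\max|P'|\le b_k\max|P|$ and the choice of $T_k$, there is a frequency $j^*$, determined by $P$, such that $|P(2\pi j_1/d_1)|\ge\frac12\max|P|$ for all $j\in j^*+W$. Then $|Z_1|^2\ge2^{k-3}$ throughout this window.

Given all the Bernoulli variables, $Z_2$ is independent of $P$. Its conditional second moment at any frequency is at most $n^{-1}\sum_{t\in T}\E(V(t)^2\mid\beta)$. Hence $\E(\one_{\Omega_k}|Z_2|_{j^*}^2)\le1$. By Markov's inequality, on $\Omega_k$ all but a proportion $o_p(1)$ of the $j\in j^*+W$ satisfy $|Z(j)|\ge k$. For each such $j$, one of the four numbers $\pm\widetilde s(j,1),\pm\widetilde s(j,2)$ is at least $k$. Thus $\KS_{T,1}\ge1/4-o_p(1)$ on $\Omega_k$, which proves (b).

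For the last assertion use the window with $w_i=\lceil Am_i\rceil$, and let $\lambda$ be the frequency at the center of $j^*+W$. If $A$ is large, the kernel weights on this window eventually sum to at least $1/2$, and each is $O(1/D)$. Therefore $(2\pi)^\nu\widehat f_T(\lambda)\ge k^2\{1/2-o_p(1)\}$ on $\Omega_k$.
\end{proof}

\end{document}
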